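# The Optimal Parallel Speedup of Batch Gaussian Process Optimization with Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to polylogarithmic factors, how many rounds of $q$ parallel evaluations are worth $n$ sequential evaluations. The result holds for every *Gaussian process* (GP) prior on a finite domain with known Gaussian noise. After the evaluations, one of finitely many actions is chosen, each with a reward linear in the unknown function. The batch policy must recover a fixed fraction, such as 99%, of the optimal sequential value, for every such action set and after any earlier data. The number of rounds that is necessary and sufficient is the solution $T$ of
$$T\approx n/q+\sqrt{n\gamma_{qT}/q},$$
clipped to $[1,n]$, where $\gamma_m$ is the maximum information gain of $m$ evaluations. The upper bound rests on a decoupling inequality: when posterior variances are small, adaptive sampling can be replaced by one random batch that is polylogarithmically larger. Up to logarithms, $T^4$ rounds suffice to lose nothing, even in Bayesian simple regret. For Matérn kernels on fine grids we obtain the speedup at every batch size. The batch policies are shown to exist; we do not show that they are computationally efficient.

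## 1. Introduction

*Bayesian optimization* (BO) uses a GP belief to decide where to evaluate a costly, noisy function. Evaluating a batch in parallel saves time, but its inputs must be chosen before any of their outputs are seen. Daxberger & Low (2017) addressed this by optimizing each batch jointly. They also measured, under a fixed budget, how performance changes as rounds are exchanged for batch size. Their experiment raises a question that does not depend on any acquisition function: for a given GP, what is the best possible rate of exchange?

Existing answers are of two kinds. The first bounds the regret of a particular batch algorithm and compares it with a sequential regret *bound* (Contal et al., 2013; Desautels et al., 2014; Daxberger & Low, 2017; Takeno & Iwazaki, 2026). The second constructs one instance on which batching is costly (Jiang et al., 2018). Neither compares the best batch policy with the best sequential policy under the prior at hand.

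We make this comparison for terminal decisions with linear rewards, such as recommending an input, a subset of inputs, or a route. Let $v(m)$ be the smallest worst-case posterior variance achievable with $m$ evaluations, in units of the noise variance. Our main result (Section 3) says that the optimal speedup $n/T$ is
$$\min\{q,\ 1/v(qT)\},$$
clipped to $[1,n]$, up to factors polylogarithmic in $n$ and the domain size. It holds for every GP on a finite domain, every $n$, and every $q$. The benchmark is a fixed fraction below one of the optimal sequential value, uniformly over reward sets and earlier data. There is no dependence on the number of actions.

The lower bound selects a worst-case reward set, so it does not claim that recommending a single input is always this hard. For a general kernel it also selects the earlier data. For Matérn kernels on fine grids it needs no earlier data, and linear speedup ends near batch size $n^{2\nu/(2\nu+d)}$ (Section 4).

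## 2. Problem Statement, Background, and Notations

Let $f$ be a GP with nonzero covariance on a finite domain $\mathcal D$. An evaluation at $x$ returns $f(x)$ plus independent Gaussian noise, whose variance we scale to one. A *design* is a multiset of inputs. A $(q,T)$-*policy* evaluates at most $q$ inputs in each of $T$ rounds, and may adapt, randomize, and repeat inputs. A sequential policy is a $(1,n)$-policy. Throughout, $\Lambda\triangleq\log(3|\mathcal D|n)$, and $C$ denotes universal constants unless stated otherwise.

**Gaussian Processes.** A *starting belief* is the prior, or the posterior after any finite set of earlier evaluations. Each can be written as
$$f(x)=\mu_0(x)+\phi_x^\top\theta,\qquad \theta\sim\mathcal N(0,I).$$
Let $\Phi$ have columns $\phi_x$, and let $A_S\triangleq\sum_{x\in S}\phi_x\phi_x^\top$. After a design $S$, even an adaptively chosen one, the posterior covariance of $\theta$ is $(I+A_S)^{-1}$. For $Q\succ0$ and $A\succeq0$, diagonalizing $Q^{1/2}AQ^{1/2}$ gives
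$$\tfrac12QAQ\ \preceq\ Q-(Q^{-1}+A)^{-1}\ \preceq\ QAQ, \tag{1}$$
where the left inequality requires $\operatorname{tr}(QA)\le1$.

**Value.** A *reward set* is a finite $\mathcal G\subset\mathbb R^{\mathcal D}$. Action $g\in\mathcal G$ earns $g^\top(f-\mu_0)$, so rewards are measured from their initial expectations. A policy with final posterior mean $\mu$ has value $\mathbb E\max_{g\in\mathcal G}g^\top(\mu-\mu_0)\ge0$. Let $V_{\mathcal G}(q,T)$ be the supremum over $(q,T)$-policies. Ordinary BO under a zero-mean prior takes $\mathcal G$ to be the coordinate vectors $e_x$.

For $\rho\in(0,1]$, define $T_\rho(n,q)$ as the least $T$ such that
$$V_{\mathcal G}(q,T)\ge\rho\,V_{\mathcal G}(1,n)\quad\text{for every }\mathcal G\text{ and every starting belief.}$$

**Learning Curve and Information Gain.** Using the features of the prior, define
$$v(m)\triangleq\min_{|S|\le m}\max_{x\in\mathcal D}\phi_x^\top(I+A_S)^{-1}\phi_x,\qquad \gamma_m\triangleq\max_{|S|\le m}\tfrac12\log|I+A_S|.$$
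Our bounds are stated in terms of
$$\tau\triangleq\min\big\{t\in\mathbb N:\ qt\ge n\ \text{ and }\ t\ge n\min(1,v(qt))\big\}\le n. \tag{2}$$
Appendix A shows that
$$\log(1+v(m))\le 2\gamma_m/m\le v(m)\big(2+\log(1+mv(0))\big). \tag{3}$$
Hence, up to a factor logarithmic in $qnv(0)$, $\tau$ is the clipped solution described in the abstract.

**Batch Algorithms and Their Guarantees.** Desautels et al. (2014) begin with uncertainty sampling so that later batches carry little information. We borrow this idea of a pilot design. Takeno & Iwazaki (2026) obtain regret bounds with an additive batch penalty and no pilot. With variable batch sizes, few rounds suffice for good worst-case regret (Calandriello et al., 2020; Li & Scarlett, 2022; Ma et al., 2026).

Closest in spirit is the randomized kriging believer (Sugiura et al., 2026), which runs any sequential algorithm on outputs sampled from the posterior. These outputs have the correct law, but given the data they are independent of $f$. Our simulated outputs must also have the correct correlation with the part of $f$ not yet observed.

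## 3. The Speedup Law

A natural way to batch a sequential policy is to collect information in advance and release it as the policy requests it. This fails in directions that have not been observed, and a rough GP has too many of these to observe them all. Our first result handles such directions.

**Decoupling.** For a design $S$, let $Z_S\triangleq\sum_{x\in S}\eta_xe_x$, with an independent standard normal $\eta_x$ for each element of the multiset.

**Proposition 1.** *There is a universal $C_0$ with the following property. Let $\xi\sim\mathcal N(0,I_L)$ and $U=\sum_{t=1}^L\xi_tu_t$, where $u_t\in\mathbb R^{\mathcal D}$ is a function of $\xi_1,\dots,\xi_{t-1}$ and $\|u_t\|_1\le a$ for some $a\ge1$. Let $M\ge C_0a^2L\log^4(3|\mathcal D|L)$ be an integer. Then $\xi$ can be coupled with a random design $S$ of size at most $M$ and a vector $Z$ such that $Z$ has the law of $Z_S$ given $S$, and*
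$$\mathbb E[Z\mid\xi]=U.$$

The proof is in Appendix B. The coupling lets us reverse the usual order: choose $S$, observe $Z$, and only then generate the adaptive trajectory $\xi$.

*Remark 1.* The proof compares a sequential complexity (Rakhlin et al., 2015) with a classical one. Related results include the comparison of subgaussian and Gaussian vectors in convex order (van Handel, 2025) and adaptivity gaps for probing independent variables (Gupta et al., 2017; Li et al., 2025).

**Reproducing a Sequential Policy.** Suppose the starting belief has variance at most $v$ at every input. Fix a sequential policy and condition on its random seed. Let $x_t$ be its inputs, $\phi_t\triangleq\phi_{x_t}$, and $\Sigma_t$ its posterior covariances. Its standardized prediction errors $\xi\sim\mathcal N(0,I_n)$ determine its whole run. Its final posterior mean of $\theta$ is
$$\hat\theta(\xi)=\sum_{t=1}^n\xi_t\Sigma_{t-1}\phi_t/s_t,\qquad s_t^2\triangleq1+\phi_t^\top\Sigma_{t-1}\phi_t .$$
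The batch policy will generate $\xi$ itself, in blocks of at most $L$ steps.

At the start of a block, let $\bar\Sigma$ be the covariance of the simulated policy and $P$ the actual posterior covariance. For $t$ in the block, put
$$u_t\triangleq s_t^{-1}\Big(e_{x_t}-\sum_{i<t\text{ in the block}}(\phi_i^\top\Sigma_{t-1}\phi_t)\,e_{x_i}\Big),\qquad h_t\triangleq(\bar\Sigma-P)\Phi u_t .$$
Then
$$\Sigma_{t-1}\phi_t/s_t=\bar\Sigma\Phi u_t=h_t+P\Phi u_t. \tag{4}$$
The first term concerns information already collected, and the second concerns information still missing.

The batch policy keeps a *reserve* vector $r$ with covariance $R$, both initially zero. To *deposit* a Gaussian vector is to add it to $r$ and add its covariance to $R$. Given parameters $\delta$ and $c$, each block performs step 1 with probability $1-\delta$ and step 2 otherwise, and then performs step 3.

1. *Withdraw.* For each $t$ in turn, set $k_t=ch_t/(1-\delta)$ and draw $\xi_t\sim\mathcal N(k_t^\top R^+r,\ 1-k_t^\top R^+k_t)$, where $R^+$ is the pseudoinverse. Subtract $k_t\xi_t$ from $r$ and $k_tk_t^\top$ from $R$.
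2. *Decouple.* Apply Proposition 1 to the vectors $c\sqrt2\,\delta^{-3/2}u_t$. Draw $S$ and evaluate it. Split the resulting change in posterior mean as $\sqrt{\delta/2}\,P\Phi Z+\Delta'$, where $Z$ has the law of $Z_S$ and $\Delta'$ is an independent centered Gaussian. Draw the block of $\xi$ given $(S,Z)$, and deposit $\Delta'$.
3. *Replenish.* Evaluate each $x_t$ of the block $w\triangleq\lceil4/\delta^2\rceil$ times, and deposit the change in posterior mean.

**Proposition 2.** *Let $0<\delta\le1/6$. Take $c=1-3\delta$, or take $c=1$ if $\delta\le1/(12(1+nv))$. Suppose $1\le L\le n$ and $C_1\delta^{-3}\Lambda^4L\le\min(q,1/v)$, for a large universal $C_1$. Then the construction is well defined, uses at most $2\lceil n/L\rceil$ batches of size at most $q$, and gives*
$$\xi\sim\mathcal N(0,I_n),\qquad \mathbb E[\theta\mid\xi]=c\,\hat\theta(\xi).$$

Appendix C proves this by showing that the reserve is never overdrawn.

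*Remark 2.* Steps 1 and 3 adapt the queues of Joulani et al. (2013), using a Gaussian splitting argument like that of Smith & Thakurta (2022). Step 2 supplies the directions that no queue contains.

**Hard Reward Sets.** For $\varepsilon\le1$ and an integer $b$, an $(m,\varepsilon,b)$-*family* for a starting belief consists of linear functionals $\psi_1,\dots,\psi_m$ of $f-\mu_0$ such that:

- (i) each combines at most $b$ values, with coefficients of magnitude at most $b$;
- (ii) $(\varepsilon/b)I\preceq\operatorname{cov}[\psi]\preceq\varepsilon I$;
- (iii) $\sum_i\operatorname{cov}[\psi_i,f(x)]^2\le b\varepsilon^2$ for every $x\in\mathcal D$.

Thus each functional can be learned with about $1/\varepsilon$ evaluations, and no input offers a shortcut.

**Proposition 3.** *For each $b$ and $\rho\in(0,1]$ there is $C_2$ with the following property. Suppose a starting belief has an $(m,\varepsilon,b)$-family with $m\ge1$, and $T\ge1$ satisfies either*

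*(a) $n\varepsilon\le1$ and $n\ge C_2qT$, or*

*(b) $n\varepsilon\ge C_2\Lambda^2T$ and $m\ge C_2\Lambda^3T(1+\varepsilon q)$.*

*Then $V_{\mathcal G}(q,T)<\rho V_{\mathcal G}(1,n)$ for some reward set $\mathcal G$.*

In the proof (Appendix D), the actions are paths in a randomly labeled tree. The labeling is in the spirit of tree codes and their list decoding (Schulman, 1996; Braverman & Efremenko, 2014). The next result, proved in Appendix E, finds a family in every GP by maximizing a penalized joint information gain.

**Proposition 4.** *For each integer $\ell\ge1$ there is a design $S$ such that, after $\ell$ evaluations of each of its elements, the posterior variance is at most $1/\ell$ everywhere. This posterior has an $(m,1/\ell,8)$-family with $m\ge|S|/16$.*

**Round Bounds.** Together, the four propositions give the main result.

**Theorem 1.** *For every nonzero GP prior on a finite domain, all $n,q\ge1$, and every $\rho\in(0,1)$,*
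$$c_\rho\,\Lambda^{-3}\,\tau\ \le\ T_\rho(n,q)\ \le\ C(1-\rho)^{-3}\Lambda^4\,\tau ,$$
*where $c_\rho>0$ depends only on $\rho$.*

When regret is tiny, even a small fraction of the value can matter. That loss can be removed at a polynomial price.

**Theorem 2.** *For every starting belief, every sequential policy with $n$ evaluations, and every integer $m\ge0$, there is a $(q,T)$-policy with*
$$T\le\lceil m/q\rceil+2+C\Lambda^4(1+nv(m))^3\big(n/q+nv(m)\big)$$
*such that $\mathbb EF(\mu_{\rm batch})\ge\mathbb EF(\mu_{\rm seq})$ for every convex $F:\mathbb R^{\mathcal D}\to\mathbb R$. In particular, its Bayesian simple regret $\mathbb E[\max f-\max\mu]$ is no larger than that of the sequential policy. At most $C\Lambda^4\tau^4$ rounds are needed for this conclusion.*

Both theorems are proved in Appendix F.

## 4. Examples and Discussion

For $|\mathcal D|$ independent inputs of unit variance, $v(m)=1/(1+\lfloor m/|\mathcal D|\rfloor)$. Hence
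$$\tau\asymp\min\{n,\ 1+n/q+\sqrt{|\mathcal D|n/q}\}.$$

For a fixed squared exponential kernel and $\mathcal D\subset[0,1]^d$, we have $\gamma_n=O(\log^{d+1}n)$ (Srinivas et al., 2010). By (3) and Theorem 2 with $m=n$, any sequential policy is matched without loss in $(1+n/q)\Lambda^{O(d)}$ rounds.

Matérn kernels show a different curve (Appendix G).

**Corollary 1.** *Fix $\rho\in(0,1)$ and a Matérn kernel of smoothness $\nu>0$ on $\mathbb R^d$. Let $\mathcal D=\{0,1/G,\dots,1\}^d$, where $G$ is at least a sufficiently large constant times $n^{1/(2\nu)}$. Set*
$$\tau_\nu\triangleq1+\frac nq+\Big(\frac{n^{2\nu+d}}{q^{2\nu}}\Big)^{1/(4\nu+d)} .$$
*Then $\Lambda^{-3}\tau_\nu\lesssim T_\rho(n,q)\lesssim\Lambda^4\tau_\nu$, with constants depending only on the kernel, $d$, and $\rho$. The lower bound holds with the prior as the starting belief.*

For example, take $\nu=5/2$ and $d=2$, and ignore logarithms. The speedup is linear until $q=n^{5/7}$ and then grows as $q^{5/12}$. At $q=n^{7/5}$, polylogarithmically many rounds suffice.

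In general, the transition occurs near $q=n/\gamma_n$. The maximum information gain therefore has an operational meaning. Up to logarithms, it is the number of rounds needed to retain the value of adaptivity, uniformly over linear rewards and starting beliefs, without enlarging the budget.

## 5. Conclusion

For linear terminal rewards on a finite domain, the learning curve of a GP determines its optimal worst-case parallel speedup at every batch size, up to polylogarithmic factors. Two questions remain. For lossless matching, our bounds leave a gap between $\tau$ and $\tau^4$. Also, the coupling in Proposition 1 comes from a separation argument, and we do not know how to sample it efficiently.

## A. Proof of (3)

Each of the first $m$ steps of uncertainty sampling selects an input of variance at least $v(m)$. This gives the left inequality.

For the right one, let $S$ attain $v(m)$. Any $m$ further evaluations add at most $mv(m)/2$ information, so $2\gamma_m\le\log|I+A_S|+mv(m)$. Apply $\log(1+a)\le\frac a{1+a}(1+\log(1+a))$ to the eigenvalues of $A_S$. Then use $\|A_S\|\le mv(0)$ and $\operatorname{tr}(A_S(I+A_S)^{-1})\le mv(m)$. ∎

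## B. Proof of Proposition 1

A class $H\subset[-B,B]^{\mathcal D}$ *$\alpha$-shatters* $X\subseteq\mathcal D$ if there is $y\in\mathbb R^X$ such that, for every $o\in\{\pm1\}^X$, some $h\in H$ has $o_x(h_x-y_x)\ge\alpha$ on $X$. We use the covering bound of Alon et al. (1997). If $\alpha\le B$ and $H$ does not $(\alpha/4)$-shatter more than $k$ points, then $H$ has an $\alpha$-net in $\|\cdot\|_\infty$ whose size has logarithm at most $Ck\log^2(3|\mathcal D|B/\alpha)$.

Write $\Lambda_L=\log(3|\mathcal D|L)$.

**Step 1: a tail comparison.** Let $H\ni0$ be finite, $p(z)=\max_{h\in H}h^\top z$, and $0<\beta\le1/16$. We claim that
$$\max_{|S|\le M}\Pr[p(Z_S)>32]\le\beta\quad\Longrightarrow\quad\Pr[p(U)>1]\le\beta^2. \tag{5}$$

Let $B=\max_{h\in H}\|h\|_\infty$. Repeating one input $M$ times shows that $\Pr[B\sqrt M\eta>32]\le\beta$ for a standard normal $\eta$. Hence
$$B\sqrt{\log(1/\beta)}\le C/\sqrt M. \tag{6}$$
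In particular $aB\le1$ when $C_0$ is large.

Suppose $H$ $\alpha$-shatters $k\le M$ points, and let $S$ repeat each of them $\lfloor M/k\rfloor$ times. Then
$$p(Z_S)\ge\sqrt{\lfloor M/k\rfloor}\,\big(y^\top\eta+\alpha\|\eta\|_1\big),\qquad \eta\sim\mathcal N(0,I_k).$$
The Paley–Zygmund inequality gives $\Pr[\|\eta\|_1\ge k/4]\ge1/4$. By symmetry, this event and $y^\top\eta\ge0$ hold together with probability at least $1/8>\beta$. Therefore
$$k\le C/(M\alpha^2). \tag{7}$$
For $\alpha\ge1/(16aL)$ and large $C_0$, this rules out $k=M$. So (7) holds for all shattered sets at these scales.

Set $\alpha_j=2^{-j}B$, and let $J\ge0$ be the first index with $\alpha_J\le1/(2aL)$. Then $2^J\le4L$. Take $H_0=\{0\}$. For $1\le j\le J$, the covering bound and (7) give $\alpha_j$-nets $H_j$ with
$$\log|H_j|\le C\Lambda_L^2/(M\alpha_j^2).$$
Each $h\in H$ is a sum of $J$ differences between successive net points, plus a remainder of sup norm at most $\alpha_J$.

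A fixed difference $g$ at level $j$ has $\|g\|_\infty\le3\alpha_j$. So $g^\top U$ is a martingale sum of conditionally Gaussian terms, and
$$\Pr\big[g^\top U>3a\alpha_j\sqrt{2Lz}\big]\le e^{-z}.$$
Use $z=\log(|H_j||H_{j-1}|)+j+2\log(1/\beta)$ and a union bound.

The remainder contributes at most $a\alpha_J\|\xi\|_1$. By Gaussian concentration, $\|\xi\|_1\le L+\sqrt{2L(1+2\log(1/\beta))}$ except with probability $\beta^2/e$. The failure probabilities sum to less than $\beta^2$. Outside them, (6) yields
$$p(U)\le\tfrac12+Ca\sqrt L\Big(J\Lambda_L/\sqrt M+B\sqrt{\log(1/\beta)}\Big)\le\tfrac12+Ca\Lambda_L^2\sqrt{L/M}\le1 .$$
This proves (5).

**Step 2: convex functions.** Let $F$ be a maximum of finitely many affine functions. We claim that
$$\mathbb EF(U)\le\max_{|S|\le M}\mathbb EF(Z_S). \tag{8}$$
All these vectors are centered, so we may subtract an affine piece that is active at zero. Thus $F(z)=\max_i(g_i^\top z-c_i)$, where all $c_i\ge0$ and one piece is zero.

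Take any $V$ exceeding the right side of (8). For $\lambda>0$, let $H=\{g_i/(\lambda+c_i)\}_i$. Then $F(z)>\lambda$ exactly when $p(z)>1$. By convexity, $p(z)>32$ implies $F(z)>32\lambda$. Markov's inequality therefore gives the hypothesis of (5) with $\beta=V/(32\lambda)$ whenever $\lambda\ge V/2$. Hence
$$\mathbb EF(U)\le V/2+\int_{V/2}^\infty\big(V/(32\lambda)\big)^2\,d\lambda\le V,$$
which proves (8).

**Step 3: the coupling.** As $F$ varies, the vectors $(\mathbb EF(Z_S)-\mathbb EF(U))_{|S|\le M}$ form a finite-dimensional convex cone. By (8), it misses the open negative orthant. Separation gives one distribution of $S$ whose mixture $Z$ satisfies $\mathbb EF(Z)\ge\mathbb EF(U)$ for all such $F$. Monotone approximation extends this to all convex $F$.

For integrable vectors, this inequality is equivalent to the existence of a coupling with $\mathbb E[Z\mid U]=U$ (Strassen, 1965). Finally, draw $\xi$ given $U$ and $S$ given $Z$, using independent randomness. ∎

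When the $u_t$ depend measurably on a parameter, the coupling can be chosen measurably too. The admissible distributions of $S$ form a compact convex set defined by countably many $F$, so its minimum-norm point is measurable. Strassen's coupling then has a measurable version (Leskelä & Vihola, 2017).

## C. Proof of Proposition 2

**Batch sizes.** We have $\|u_t\|_1\le1+Lv\le2$, so Proposition 1 applies with $a=3\delta^{-3/2}$. For large $C_1$, both $|S|$ and $wL$ are at most $\min(q,1/v)$, and $4Lv\le\delta$.

**Deposits.** In step 2, the change in posterior mean is a centered Gaussian with covariance $\Gamma=P-(P^{-1}+A_S)^{-1}$. By (1), $\Gamma\succeq\frac12PA_SP$. Thus $\Delta'$ may be given covariance
$$\Gamma-\tfrac\delta2PA_SP\succeq(1-\delta)\Gamma .$$
The split is performed by sampling $(Z,\Delta')$ conditionally on the observed sum. Step 3 deposits its entire change. By telescoping, the total covariance deposited before any block is at least $(1-\delta)(I-P)$.

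**Withdrawals.** Step 3 ensures $P\preceq\bar\Sigma$. Consider a completed block, with $A=\sum_t\phi_t\phi_t^\top$, and use primes for the covariances at its end. By (4) and the rank-one covariance update,
$$\sum_t(\bar\Sigma\Phi u_t)(\bar\Sigma\Phi u_t)^\top=\bar\Sigma-\bar\Sigma'\preceq\bar\Sigma A\bar\Sigma .$$
Hence $\sum_t(\Phi u_t)(\Phi u_t)^\top\preceq A$. Applying (1) with $wA$ gives
$$\sum_t(P\Phi u_t)(P\Phi u_t)^\top\preceq PAP\preceq\tfrac2w(P-P').$$
Now use $(y-z)(y-z)^\top\preceq(1+\delta)yy^\top+(1+1/\delta)zz^\top$ to obtain
$$\sum_th_th_t^\top\preceq(1+\delta)(\bar\Sigma-\bar\Sigma')+\delta(P-P').$$

In the current block, $\|\Phi u_t\|^2\le4v$, so Cauchy–Schwarz gives $h_th_t^\top\preceq4v(\bar\Sigma-P)$. These terms sum to at most $\delta(I-P)$. Over all steps so far,
$$\sum_th_th_t^\top\preceq(1+\delta)(I-\bar\Sigma)+2\delta(I-P). \tag{9}$$
Every withdrawal satisfies $k_tk_t^\top\preceq R$ provided that $c^2$ times the right side of (9) is at most $(1-\delta)^3(I-P)$.

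For $c=1-3\delta$, this follows from $(1-3\delta)^2(1+3\delta)\le(1-\delta)^3$.

For $c=1$, write $\bar\Sigma=(I+\bar A)^{-1}$. Then $\|\bar A\|\le nv$ and $P\preceq(I+2\bar A)^{-1}$. Comparing eigenvalues,
$$I-\bar\Sigma\preceq\Big(1-\frac1{2+2nv}\Big)\big(I-(I+2\bar A)^{-1}\big)\preceq(1-6\delta)(I-P).$$
So the right side of (9) is at most $(1-3\delta)(I-P)\preceq(1-\delta)^3(I-P)$, as required.

**Laws.** Call the coins, the designs, the vectors $Z$, and the $\xi_t$ generated so far the *public history*. It determines $R$. We show by induction that $r\sim\mathcal N(0,R)$ given this history.

Designs depend only on the public history and fresh randomness. Hence each deposit is a centered Gaussian, conditionally independent of $r$ and of the newly public variables. In a withdrawal, $\xi_t$ is standard normal and $\operatorname{cov}[r,\xi_t]=k_t$. So $r-k_t\xi_t$ is independent of $\xi_t$ and has covariance $R-k_tk_t^\top$. This completes the induction.

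It follows that each block of $\xi$ is standard normal given the earlier public history and the block's coin. Thus $\xi\sim\mathcal N(0,I_n)$, and later blocks of $\xi$ are independent of all earlier public variables.

**Conditional mean.** The final posterior mean of $\theta$ is the final reserve plus one contribution per block. The contribution is $\sum_tk_t\xi_t$ after step 1 and $\sqrt{\delta/2}\,P\Phi Z$ after step 2. The final reserve has mean zero given $\xi$.

Condition on $\xi$ and on the public history before a block. Its coin still has probabilities $1-\delta$ and $\delta$. By Proposition 1, its contribution has conditional mean
$$c\sum_t\xi_th_t+c\sum_t\xi_tP\Phi u_t .$$
By (4), these sum to $c\,\hat\theta(\xi)$. The tower property finishes the proof. ∎

## D. Proof of Proposition 3

Here $c_b>0$ denotes constants depending only on $b$. By (1) and (iii), any $qT$ evaluations reduce the sum of the variances of the $\psi_i$ by at most $b\varepsilon^2qT$.

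**Case (a).** Let the rewards be $\pm\psi_1$. The batch value is at most $\varepsilon\sqrt{bqT}$. By (i), $n$ evaluations estimate $\psi_1$ with noise variance at most $2b^4/n$. By (ii) and $n\varepsilon\le1$, the sequential value is at least $c_b\varepsilon\sqrt n$. A large $C_2$ gives the claim.

**Case (b): the reward set.** Let $X_i=\psi_i/\sqrt\varepsilon$. For a large constant $\lambda$ depending on $b$ and $\rho$, set
$$s=\lceil\lambda^2\Lambda\rceil,\qquad K=sT .$$
Choose $C_2$ so that $n\varepsilon\ge2bs^2T$, $m\ge2sK$, and $m\ge2bs^3\varepsilon qT$.

Consider the binary tree of sign strings of length less than $K$. Label each node with $s$ indices. Draw each index uniformly from those not yet used at that node or its ancestors.

Fix a set of at most $m/(2s)$ *marked* indices. Each draw is marked with conditional probability at most $1/s$. For a subtree with $h$ nodes containing the root, the number $Y$ of marked labels therefore satisfies $\mathbb E2^Y\le e^h$. Hence $\Pr[Y>6h]\le(e/64)^h$. There are at most $4^h$ such subtrees and $2^m$ marked sets, and
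$$2^m\sum_{h\ge m}(e/16)^h<1 .$$
So we can fix a labeling with the following property.

$(*)$ *For every set of at most $m/(2s)$ marked indices, a subtree that contains the root and averages more than six marked labels per node has fewer than $m$ nodes.*

For a node $y$, let $X_y$ be $s^{-1/2}$ times the sum of $X_i$ over its labels. The actions are the paths $o\in\{\pm1\}^K$, with rewards $\sum_{j=1}^Ko_jX_{(o_1,\dots,o_{j-1})}$.

**Sequential value.** At the current node $y$, evaluate each input of its $s$ functionals $\lceil1/\varepsilon\rceil$ times. This estimates $X_y$ with noise variance at most $b^3$. Choose the next sign to be that of the conditional mean of $X_y$ given the estimates so far.

The ancestors use other indices, so by (ii) $X_y$ has variance at least $1/b$ given the earlier estimates. Each step thus earns at least $c_b$ in expectation. The total is at least $c_bK$, and the cost is at most $2bsK/\varepsilon\le n$ evaluations.

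**Batch value.** Fix a $(q,T)$-policy, and let $z_t$ be its posterior mean of $(X_1,\dots,X_m)$ after round $t$. Mark index $i$ at time $t$ if rounds $1,\dots,t$ reduce the variance of $X_i$ by more than $s^{-2}$. At most $bs^2\varepsilon qT\le m/(2s)$ indices are ever marked. The marks at time $t$ are known *before* the outputs of round $t$.

A *branch* of a subtree is a downward path outside it that starts at the root or at a child of one of its nodes. Put $\mathcal T_0=\emptyset$. Obtain $\mathcal T_t$ from $\mathcal T_{t-1}$ by adding branches that average more than six marked labels per node at time $t$, until none remains. Marks only accumulate, so $(*)$ gives $|\mathcal T_t|<m$.

Cut any action's path into its parts in $\mathcal T_t\setminus\mathcal T_{t-1}$ for $t\le T$, and a last part outside $\mathcal T_T$. Let these parts have lengths $K_t$ and reward coefficient vectors $g_t$, so that $\|g_t\|^2=K_t$. The action's posterior mean reward is
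$$\sum_{t=1}^{T+1}g_t^\top z_{t-1}+\sum_{t=1}^Tg_t^\top(z_T-z_{t-1}). \tag{10}$$

Put $\Lambda'=\lambda\Lambda$. Each coordinate of $z_t$ is a martingale with conditionally Gaussian increments. Its predictable variation is its variance reduction, which is at most one. By the exponential maximal inequality, except with probability $4me^{-\Lambda'/2}$,
$$|z_{t,i}|\le\sqrt{\Lambda'}\ \text{ for all }t,i,\qquad |z_{t,i}|\le\sqrt{\Lambda'}/s\ \text{ whenever }i\text{ is unmarked at time }t .$$
Part $t$ is empty or a branch of $\mathcal T_{t-1}$, so at most $6K_t$ of its labels are marked at time $t-1$. The first sum in (10) is then at most $7K\sqrt{\Lambda'/s}$.

Before the outputs of round $t$ are seen, $g_t$ has at most $2m^2$ possible values. Each is specified by two nodes of $\mathcal T_t$ and a final sign. For each value, $g_t^\top(z_T-z_{t-1})$ is a conditional expectation of a centered Gaussian of variance at most $K_t$. It is therefore subgaussian with that variance proxy. Except with probability $2m^2Te^{-\Lambda'/2}$, the second sum in (10) is, for all actions simultaneously, at most
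$$\sum_{t\le T}\sqrt{\Lambda'K_t}\le\sqrt{\Lambda'TK}=K\sqrt{\Lambda'/s}.$$

The largest posterior mean reward is a maximum of $2^K$ subgaussian variables with variance proxy $K$, so its second moment is at most $CK^2$. Applying Cauchy–Schwarz on the exceptional events gives
$$V_{\mathcal G}(q,T)\le8K/\sqrt\lambda+CK\big(6m^2Te^{-\lambda\Lambda/2}\big)^{1/2}.$$
Since $m\le|\mathcal D|$ and $T\le n$, this is less than $\rho c_bK$ for large $\lambda$. ∎

## E. Proof of Proposition 4

Let $S$ maximize $2^{-|S|}\,|I+\ell A_S|$. A maximizer exists because the determinant grows polynomially in $|S|$. Put
$$y_x=\sqrt\ell\,(I+\ell A_S)^{-1/2}\phi_x ,$$
so that the posterior covariance of $f(x)$ and $f(x')$ is $y_x^\top y_{x'}/\ell$.

Adding $x$ to $S$ multiplies the determinant by $1+\|y_x\|^2$, and removing $x\in S$ multiplies it by $1-\|y_x\|^2$. Optimality gives $\|y_x\|^2\le1$ on $\mathcal D$ and $\|y_x\|^2\ge1/2$ on $S$. Also $\sum_{x\in S}y_xy_x^\top\preceq I$.

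We use restricted invertibility (Spielman & Srivastava, 2012). A nonzero matrix $Y$ with $k$ columns has $\lfloor\|Y\|_F^2/(4\|Y\|^2)\rfloor$ columns whose Gram matrix has least eigenvalue at least $\|Y\|_F^2/(4k)$.

This gives at least $|S|/16$ inputs whose Gram matrix lies between $I/8$ and $I$; when $0<|S|<8$, a single input suffices. The centered values of $f$ at these inputs satisfy (i) and (ii). Condition (iii) follows from $\sum_{x'\in S}(y_{x'}^\top y_x)^2\le\|y_x\|^2\le1$. ∎

## F. Proofs of Theorems 1 and 2

**Upper bounds.** First evaluate a pilot design attaining $v(m)$, in $\lceil m/q\rceil$ rounds. From any starting belief, all variances are then at most $v(m)$. Let $\mu_{\rm p}$ be the resulting mean.

Imagine running the sequential policy next, ignoring the pilot. Let $\mu^+$ be the posterior mean given both sets of data. By Jensen's inequality, $\mathbb EF(\mu^+)\ge\mathbb EF(\mu_{\rm seq})$ for convex $F$.

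Apply Proposition 2 to the belief after the pilot, with the largest admissible $L$. If no $L$ is admissible, run the sequential policy itself, which gives $c=1$. In both cases the total number of rounds is at most
$$\lceil m/q\rceil+2+C\delta^{-3}\Lambda^4\big(n/q+nv(m)\big). \tag{11}$$
Conditioning on the pilot and $\xi$, Jensen's inequality gives
$$\mathbb EF(\mu_{\rm batch})\ge\mathbb EF\big(\mu_{\rm p}+c(\mu^+-\mu_{\rm p})\big). \tag{12}$$
Taking $\delta=1/(12(1+nv(m)))$ and $c=1$ proves the first claim of Theorem 2.

If $\tau=n$, the remaining upper bounds are trivial. Otherwise take $m=q\tau$, so that $n/q\le\tau$ and $nv(m)\le\tau$. This gives the bound $C\Lambda^4\tau^4$.

For Theorem 1, take $\delta=(1-\rho)/6$ and center at $\mu_0$. The function $F(z)=\max_{g\in\mathcal G}g^\top z$ is sublinear, so
$$cF(\mu^+)\le F\big(\mu_{\rm p}+c(\mu^+-\mu_{\rm p})\big)+(1-c)F(-\mu_{\rm p}).$$
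The law of $\mu_{\rm p}$ is symmetric, and $\mathbb EF(\mu_{\rm p})\le\mathbb EF(\mu_{\rm batch})$. With (12), the batch value is at least $c/(2-c)\ge1-6\delta=\rho$ times the sequential value. Finally, (11) is at most $C\delta^{-3}\Lambda^4\tau$.

**Lower bound.** The prior is nonzero, so $T_\rho\ge1$. It suffices to rule out every $T$ with $1\le T\le c_\rho\tau/\Lambda^3$, for small $c_\rho$. Put $t=\tau-1\ge\tau/2$, which violates a condition in (2).

If $qt<n$, choose $\ell\ge n$ with $1/\ell<v(0)$. The design in Proposition 4 is then nonempty, and Proposition 3(a) applies.

Otherwise $qt\ge n$ and $v(qt)>t/n$. Take $\ell=\lceil n/t\rceil$ and $\varepsilon=1/\ell$. Proposition 4 achieves variance at most $\varepsilon<v(qt)$ using $\ell|S|$ evaluations, so $\ell|S|>qt$. Its family therefore satisfies
$$m>\varepsilon qt/16,\qquad n\varepsilon\ge t/2,\qquad\varepsilon q\ge1/2 .$$
Proposition 3(b) applies. ∎

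## G. Proof of Corollary 1

Constants here may depend on the kernel, $d$, and $\rho$. Put $\kappa=d/(2\nu)$, so that the last term of $\tau_\nu$ is $\tau'=(n^{1+\kappa}/q)^{1/(2+\kappa)}\le n$.

**Upper bound.** Noiseless interpolation on a grid of small spacing $h$, covering a neighborhood of the cube, leaves variance $O(h^{2\nu})$ throughout the cube (Wu & Schaback, 1993). So some subspace of dimension $j=O(\ell^\kappa)$ is within squared distance $1/(4\ell)$ of every $\phi_x$.

Take the design $S$ of Appendix E. Splitting the trace between this subspace and its complement gives
$$|S|/2\le\operatorname{tr}\big(\ell A_S(I+\ell A_S)^{-1}\big)\le j+|S|/4 .$$
Hence $|S|=O(\ell^\kappa)$ and $v(m)=O(m^{-1/(1+\kappa)})$. Therefore $\tau=O(\tau_\nu)$, and Theorem 1 applies.

**A family under the prior.** Let $h$ be a small multiple of $1/G$, and fix an integer $k\ge\nu+d/2$. Apply the $k$th power of the unnormalized discrete Laplacian with step $h$ to $f-\mu_0$. Do so at $m\asymp h^{-d}$ points of $h\mathbb Z^d$ whose stencils are disjoint and lie in the cube. The resulting functionals $\psi_i$ satisfy (i).

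Rescale frequency by $h$. The spectral density becomes $\mathcal S(\omega)\asymp h^{2\nu}(h+|\omega|)^{-2\nu-d}$. The stencil has a bounded periodic symbol $\chi$ with $|\chi(\omega)|\lesssim|\omega|^{2k}$. Thus
$$|\chi(\omega)|\,\mathcal S(\omega)\lesssim h^{2\nu}(1+|\omega|)^{-2\nu-d},\qquad \mathcal S(\omega)\gtrsim h^{2\nu}\ \text{ on }[-\pi,\pi]^d .$$

For coefficients $a\in\mathbb R^m$, let $\hat a$ be the trigonometric polynomial with these coefficients at the rescaled stencil centers. Summing over periods and using Parseval's identity gives
$$\operatorname{var}[a^\top\psi]=\int|\hat a\chi|^2\mathcal S\asymp h^{2\nu}\|a\|^2,\qquad |\operatorname{cov}[a^\top\psi,f(x)]|\le\int|\hat a\chi|\,\mathcal S\lesssim h^{2\nu}\|a\| .$$
The lower variance bound uses the disjointness of the stencils. So (ii) and (iii) hold with constant $b$, with $\varepsilon\asymp h^{2\nu}$ and $m\asymp\varepsilon^{-\kappa}$. The assumption on $G$ makes some $\varepsilon\le1/n$ available. Every larger scale up to a small constant is available within a constant factor.

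**Lower bound.** Suppose $T\ge1$ is at most a small constant times $\tau_\nu/\Lambda^3$. If $n\ge C_2qT$, apply Proposition 3(a).

Otherwise $T$ is at most a small constant times $\tau'/\Lambda^3$. Choose $\varepsilon\asymp\Lambda^2T/n$ with $n\varepsilon\ge C_2\Lambda^2T$, so that $\varepsilon q\ge1$. The second condition of Proposition 3(b) then holds if $\Lambda^{5+2\kappa}T^{2+\kappa}$ is at most a small constant times $(\tau')^{2+\kappa}$. This is the case because $5+2\kappa\le3(2+\kappa)$. ∎
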